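# The Smallest Detectable Community in a Preferential Attachment Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single community of expected size $K=o(T)$ is planted in a Barabási–Albert graph with $T$ vertices and $m$ edges per vertex. Members favor one another by a fixed factor $b$ when they attach, and all other vertices ignore membership. The observer knows the order of arrival. The community is shown to become visible at size $T^{4/5}(\ln T)^{2/5}$. The total variation distance to the Barabási–Albert graph is $1-e^{-\Lambda}+o(1)$ for an explicit $\Lambda$, and the same expression gives the best probability of naming one member. For $K\le T^{5/6}/\ln T$, the optimal accuracy of a list of suspects is found for every list length. All of these limits are attained in linear time by the score of Algorithm C of Hajek and Sankagiri, which uses only the arrival times of the children of a vertex. The converse rests on a total variation equivalence between the whole graph and a fitness model.

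## I. Introduction

Hajek and Sankagiri [1] study community recovery in Jordan's version [2] of the Barabási–Albert model [3], where the affinity between two vertices depends on both labels. Their first example is a single community plus outliers. An arriving member gives each existing member $b$ times its usual weight, while an arriving outlier ignores labels. One may think of a citation cartel unknown to everybody else. In [1] the community holds a fixed fraction of the vertices. Their Algorithm C classifies a vertex from the arrival times of its children, and in their simulations it is clearly beaten by message passing.

This paper asks how small such a community can be before it leaves no trace in the graph. Let the graph have $T$ vertices, each with $m$ parents, and let the community have expected size $K=o(T)$. The answer depends on one number,
$$\Lambda=\frac{m(m+1)(b-1)^4\,K^5}{4\,T^4\ln^2(T/K)}. \tag{1}$$
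The smallest sum of the two error probabilities, over all tests for the presence of the community, is $e^{-\Lambda}+o(1)$. The best probability of naming a member is $1-e^{-\Lambda}+o(1)$. For $K\le T^{5/6}/\ln T$, the number of members who can be named behaves like a Poisson variable with mean $\Lambda$. Algorithm C attains each of these limits, so no use of the rest of the graph improves on it.

Here is the idea behind (1). Put $\rho=K/T$ and $\epsilon=(b-1)\rho$. A fraction $\rho$ of the arrivals favor a given member, so it collects children faster than an outlier by a factor of about $1+\epsilon$. The arrival times of $N$ children then give a log likelihood ratio of about $\epsilon^2N/2$. This overcomes the prior odds once $N$ exceeds $2\ln(1/\rho)/\epsilon^2$. A fraction of about $m(m+1)/N^2$ of the vertices have degree at least $N$. Thus $\Lambda$ is the expected number of members popular enough to be exposed.

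The main work is to show that the many remaining members reveal nothing, even collectively. Their labels interact along edges and also through the normalization of the attachment probabilities. We write the moments of a likelihood ratio in terms of a graph carrying several labelings, and show that those labelings stay almost uncorrelated.

*a) Organization of the paper.* Section II gives the model and reduces it to one in which a few early vertices have a slightly different fitness. Section III counts the members exposed by Algorithm C. Section IV treats inference in the fitness model. Section V states and proves the main results, Propositions 4 and 5. The longer proofs are in the appendices.

*b) Related work.* The analysis in [1] keeps all parameters fixed and gives no converse for estimators that use the whole graph. Wang and Wang [4] and Wang and Xu [5] recover the labels of hubs in related growth models without the arrival order. In [4] the proportions of the communities are fixed, and a logarithmic degree threshold is shown to be necessary and sufficient up to constants. Antunes et al. [6] show that attributed attachment models with fixed parameters share their local limit with a more tractable model. Our reduction is similar in spirit, but it holds in total variation for the entire graph. Tests of preferential attachment against one anomalous vertex, or against a changepoint, are studied in [7] and [8]. We know of no earlier detection or recovery threshold for a community of vanishing density in Jordan's model.

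A small community is much better understood when edges are independent. See [9], [10], [11] for detection and [12], [13] for recovery. With known bounded mean degree and a fixed affinity ratio above one, detection begins at $K\asymp T^{3/4}$ and is achieved by counting edges [9]. That statistic is constant in our model. Remark 2 gives a further contrast.

The argument of Section IV follows the treatment of very sparse mixtures by Ingster [14] and by Donoho and Jin [15]. Truncating a likelihood ratio before taking moments is a method used in [16] and [9]. The continuous time embedding goes back to Athreya and Karlin [17], and it is the whole-graph counterpart of the process $Z$ in [1].

## II. Preliminaries and a reduction

### A. The model with a single community plus outliers

Fix $m\ge1$, an affinity $b>0$ with $b\ne1$, and an initial graph $G_{t_o}$ with $t_o$ vertices and $mt_o$ edges. Vertex $\tau$ is a *member* if $\sigma_\tau=1$ and an *outlier* if $\sigma_\tau=0$. The initial vertices are outliers, and the other labels are independent $\mathsf{Ber}(\rho)$ variables. Write
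$$a=b-1,\qquad \epsilon=a\rho,\qquad K=T\rho,\qquad L=\ln(1/\rho).$$

Let $Y_t^\tau$ be the degree of $\tau$ in $G_t$, and let $\mu_t(\tau)=Y_t^\tau/(2mt)$. For a function $\phi$ on the vertices, let $\mu_t(\phi)=\sum_\tau\mu_t(\tau)\phi(\tau)$. In particular, $\eta_t=\mu_t(\sigma)$ is the fraction of half edges held by members.

Vertex $t+1$ draws $m$ parents independently. An outlier draws them from $\mu_t$, and a member draws them from $\mu_t(\tau)(1+a\sigma_\tau)/(1+a\eta_t)$. This is Example 1 of [1] with prior $(\rho,1-\rho)$. Denote its law by $P$. Let $Q$ be the law for $b=1$, under which $G_T$ is a Barabási–Albert graph independent of the labels. The observer sees $G_T$ with its vertex indices and knows the parameters.

Throughout, $T\to\infty$ and $0<\rho=\rho_T\to0$. Inequalities are asserted for large $T$. The positive constants $c$ and $C$ do not depend on $T$ and may change from line to line. "Whp" means with probability tending to one, and $E_t$ is conditional expectation given the labels and the graph up to time $t$.

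Averaging over $\sigma_{t+1}$ shows that a given edge of vertex $t+1$ lands on a given member $\tau$ with probability
$$\mu_t(\tau)\Big(1+\epsilon\,\frac{1-\eta_t}{1+a\eta_t}\Big). \tag{2}$$
The factor in parentheses is always $1+O(\rho)$, because $1+a\eta_t\ge\min(1,b)$. The following lemma is proved in Appendix A.

**Lemma 1.** (a) Under $P$, whp $\sup_t\eta_t\le\rho^{1/4}$.

(b) For each $t$, the laws of $(\sigma_1,\dots,\sigma_t,G_t)$ under $P$ and $Q$ are within $Ct\rho^2$ in total variation.

### B. Early and late vertices

Call a vertex $\tau$ *early* if $t_o<\tau\le n$ and *late* if $\tau>n$, where
$$n=\min\big\{T,\ \lceil(T\rho^4+\rho^{-1})\ln^3T\rceil\big\}.$$
Let $S$ be the set of early members. Most of the analysis concerns the range
$$T^{-2/3}\le\rho\le T^{-1/6}/\ln T, \tag{3}$$
which contains the threshold $\rho=T^{-1/5+o(1)}$. In this range $T^{1/6}\le n=o(T)$, $L\asymp\ln T$, and
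$$n\ge T\rho^4\ln^3T,\qquad n\rho^2\ln T\to0,\qquad \ln^3T\le n\rho\le C(1+\Lambda)\ln^5T. \tag{4}$$

### C. Equivalence with a fitness model

Define a law $F$ for $(S,G_T)$ as follows. The pair $(S,G_n)$ is distributed as under $Q$. For $t\ge n$, vertex $t+1$ draws its parents independently, with probabilities proportional to $\mu_t(\tau)(1+\epsilon\mathbf 1_S(\tau))$. This is a fitness model in the sense of [18], and its late vertices carry no labels.

**Proposition 1** (Late members are invisible). Assume (3).

(a) The total variation distance between the laws of $(S,G_T)$ under $P$ and $F$ tends to zero.

(b) $E_P\big[\max_{\tau>n}P(\sigma_\tau=1\mid S,G_T)\big]\to0$.

The proof is in Appendix B. Almost all members are late. The proposition says that an observer who is told all the early members can neither identify a late member nor tell that late members exist.

## III. Scoring vertices by their children

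By (2), the degree growth rates of members and outliers are $(1+\epsilon)/2$ and $1/2$, to first order in $\rho$. With these rates, and a sum in place of an integral, the log likelihood ratio of Algorithm C in [1] is
$$\lambda_\tau=N_\tau\ln(1+\epsilon)-\epsilon A_\tau,\qquad N_\tau=Y_T^\tau-m,\qquad A_\tau=\sum_{t=\tau}^{T-1}\frac{Y_t^\tau}{2t}. \tag{5}$$
We call $\lambda_\tau$ the *score* of $\tau$. Using a table of harmonic numbers, all scores can be computed in $O(T)$ arithmetic operations.

**Lemma 2.** For $\tau>t_o$ and $h>0$, both $Q(\lambda_\tau\ge h)$ and $P(\lambda_\tau\ge h\mid\sigma_\tau=0)$ are at most $e^{-h}$.

*Proof.* Given the past and $\sigma_{t+1}$, the number of edges from $t+1$ to $\tau$ is $\mathsf{binom}(m,\alpha\mu_t(\tau))$, where $\alpha$ is $1$ or $1/(1+a\eta_t)$. In both cases $\epsilon\alpha\le\epsilon$, whatever the sign of $a$. Therefore
$$E_t\big[(1+\epsilon)^{Y^\tau_{t+1}-Y^\tau_t}\big]\le(1+\epsilon\mu_t(\tau))^m\le e^{\epsilon Y_t^\tau/(2t)}.$$
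It follows that $e^{\lambda_\tau}$ has mean at most one, and Markov's inequality applies. ∎

For $\kappa>0$, let $H(\kappa)$ be the number of early members with $\lambda_\tau\ge\kappa L$. The next two statements are proved in Appendix C.

**Proposition 2** (Number of exposed members). Assume (3), and suppose $\Lambda\to\Lambda_0\in[0,\infty]$. For each fixed $\kappa>0$, under $P$,
$$H(\kappa)\Rightarrow\mathsf{Poi}(\Lambda_0/\kappa^2)\ \text{ if }\Lambda_0<\infty,\qquad \frac{H(\kappa)}{\Lambda}\to\frac1{\kappa^2}\ \text{ in probability if }\Lambda_0=\infty. \tag{6}$$

**Lemma 3.** If $\rho>T^{-1/6}/\ln T$, then whp under $P$ some early member has score at least $2\ln T$.

## IV. Hypothesis testing for the fitness model

Giving the observer some extra information makes the likelihood under $F$ factor over vertices. Starting from $G_n$, run the model in continuous time. While the current graph is $G_t$, each vertex $\tau\le t$ is *called* at rate $\mu_t(\tau)(1+\epsilon\mathbf 1_S(\tau))$. After $m$ calls, the vertices called become the parents of $t+1$, and the rates are updated. The process ends when $G_T$ is complete.

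The *history* consists of $G_n$ and the times and targets of all calls. We keep the name $F$ for this extended law. Let $F_0$ be the same law with $\epsilon=0$. Under $F_0$ the graph has law $Q$.

For an early vertex $\tau$, let $N'_\tau(x)$ be the number of its calls by clock time $x$. Let $A'_\tau(x)$ be the integral, up to $x$, of the current value of $\mu_t(\tau)$. Put
$$\lambda'_\tau(x)=N'_\tau(x)\ln(1+\epsilon)-\epsilon A'_\tau(x),$$
and write $\lambda'_\tau$ for the final value. Let $H'(\kappa)$ count the vertices $\tau\in S$ for which $\lambda'_\tau(x)$ ever reaches $\kappa L$.

**Proposition 3** (Inference from the history). Assume (3), and suppose $\Lambda\to\Lambda_0\in[0,\infty]$.

(a) For each early $\tau$, $F(\tau\in S\mid\text{history})=\rho e^{\lambda'_\tau}/(1-\rho+\rho e^{\lambda'_\tau})$.

(b) Under $F$, the limits (6) hold with $H'$ in place of $H$.

(c) If $\Lambda_0<\infty$, the laws of $G_T$ under $F$ and $Q$ are within $1-e^{-\Lambda_0}+o(1)$ in total variation.

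*Proof.* The density of a sequence of calls is the product of the rates of those calls, times the exponential of minus the integrated total rate. So, given $S$, the likelihood ratio of the history with respect to $F_0$ is $\prod_{\tau\in S}e^{\lambda'_\tau}$. This gives (a). Part (b) is proved in Appendix C.

For (c), fix $\kappa<1$. Define $\hat F$ by removing the factor $1+\epsilon$ from the rate of $\tau$ as soon as $\lambda'_\tau(x)$ reaches $\kappa L$. The laws $F$ and $\hat F$ can be coupled to agree unless $H'(\kappa)\ge1$.

Let $M_\tau$ be the value of $e^{\lambda'_\tau(x)}$ at that hitting time, or at the end if the level is never reached. Then $M_\tau\le2\rho^{-\kappa}$. For any set $B$ of early vertices, $\prod_{\tau\in B}M_\tau$ is the likelihood ratio of $\hat F(\cdot\mid S=B)$, so it has mean one under $F_0$. Averaging over $S$, the likelihood ratio of the history under $\hat F$ is
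$$\prod_\tau(1+x_\tau),\qquad x_\tau=\rho(M_\tau-1).$$
Taking $|B|=1$ and $|B|=2$ shows that the $x_\tau$ are centered and uncorrelated under $F_0$. Hence, by (4),
$$E\Big(\sum_\tau x_\tau\Big)^2=\sum_\tau Ex_\tau^2\le2n\rho^{2-\kappa}\le C\rho^{1-\kappa}\ln^5T\to0.$$
The likelihood ratio therefore tends to one in $F_0$-probability, and the laws of the history under $\hat F$ and $F_0$ merge in total variation. By (b), the distance in (c) is at most $1-e^{-\Lambda_0/\kappa^2}+o(1)$. Let $\kappa\uparrow1$. ∎

## V. Fundamental limits and optimality of Algorithm C

**Proposition 4** (Detection). For any sequence $\rho\to0$, the total variation distance between the laws of $G_T$ under $P$ and $Q$ is
$$1-e^{-\Lambda}+o(1).$$
It is attained asymptotically by comparing the largest score of an early vertex with a threshold.

*Proof.* By passing to subsequences, we may assume that $\Lambda\to\Lambda_0\in[0,\infty]$, and that $\rho$ stays below, above, or inside the range (3).

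Below the range, $\Lambda_0=0$, and Lemma 1(b) with $t=T$ gives the result.

Above the range, $\Lambda_0=\infty$. The threshold $2\ln T$ has false alarm probability at most $1/T$ by Lemma 2. Its power tends to one by Lemma 3.

Now assume (3). The threshold $\kappa L$ has false alarm probability at most $n\rho^\kappa$ and power at least $P(H(\kappa)\ge1)$. If $\Lambda_0=\infty$, take $\kappa=12$. Then $n\rho^\kappa\to0$, and the power tends to one by Proposition 2.

If $\Lambda_0<\infty$, take any $\kappa>1$. Then $n\rho^\kappa\to0$ by (4), and the power is at least $1-e^{-\Lambda_0/\kappa^2}-o(1)$. Letting $\kappa\downarrow1$ gives the lower bound. The matching upper bound follows from Propositions 1(a) and 3(c). ∎

A *list of length $j$* is a set of $j$ vertices chosen as a function of $G_T$. Its *accuracy* is the expected fraction of its entries that are members, under $P$. Let $\mathrm{acc}_j$ be the largest accuracy of any such list.

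**Proposition 5** (Recovery). Let $1\le j=j_T\le T$. Suppose that either $\rho\le T^{-1/6}/\ln T$, or $j=1$ and $\rho\to0$. Then
$$\mathrm{acc}_j=E\min\Big\{1,\frac{\mathsf{Poi}(\Lambda)}{j}\Big\}+o(1).$$
This is attained asymptotically by the $j$ early vertices with the highest scores, padded arbitrarily if there are fewer than $j$. In particular, $\mathrm{acc}_1=1-e^{-\Lambda}+o(1)$ for every sequence $\rho\to0$.

*Proof.* Pass to subsequences as before. Below the range (3), Lemma 1(b) gives $\mathrm{acc}_j\le\rho+o(1)$, and both sides tend to zero. Above the range we have $j=1$, and Lemmas 2 and 3 show that whp the top score belongs to a member.

Assume (3). We may suppose that $\Lambda\to\Lambda_0$, that $\Lambda/j\to\omega\in[0,\infty]$, and that $j$ is constant or tends to infinity. Define
$$\Psi(\kappa)=\lim E\min\{1,\mathsf{Poi}(\Lambda/\kappa^2)/j\}.$$
If $j$ is constant and $\Lambda_0<\infty$, this equals $E\min\{1,\mathsf{Poi}(\Lambda_0/\kappa^2)/j\}$. Otherwise it equals $\min\{1,\omega/\kappa^2\}$. In either case $\Psi$ is continuous. By Propositions 2 and 3(b), $\Psi(\kappa)$ is also the limit of $E_P\min\{1,H(\kappa)/j\}$ and of $E_F\min\{1,H'(\kappa)/j\}$.

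*Upper bound.* Consider any list. By Proposition 1(b), it contains $o(j)$ late members in expectation. By Proposition 1(a), the expected number of its early members can be computed under $F$, with error $o(j)$.

Fix $\kappa<1$. At most $\min\{j,H'(\kappa)\}$ entries are early members with $\lambda'_\tau\ge\kappa L$. By Proposition 3(a), an early entry with $\lambda'_\tau<\kappa L$ is a member with probability at most $2\rho^{1-\kappa}$, given the history. So the accuracy is at most $\Psi(\kappa)+o(1)$. Let $\kappa\uparrow1$.

*Lower bound.* Let $H_0(\kappa)$ count the early outliers with score at least $\kappa L$. The proposed list contains at least $\min\{j,H(\kappa)\}-H_0(\kappa)$ members. By Lemma 2 and (4),
$$EH_0(\kappa)\le n\rho^\kappa\le C(1+\Lambda)\rho^{\kappa-1}\ln^5T.$$
If $\omega<\infty$, this is $o(j)$ for every $\kappa>1$. The accuracy is then at least $\Psi(\kappa)-o(1)$, and we let $\kappa\downarrow1$. If $\omega=\infty$, take $\kappa=12$, for which $n\rho^\kappa\to0$ and $\Psi(\kappa)=1$. ∎

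**Remark 1.** If $K\sim\alpha T^{4/5}(\ln T)^{2/5}$, the total variation distance and $\mathrm{acc}_1$ both converge to
$$1-\exp\Big(-\tfrac{25}{4}\,m(m+1)(b-1)^4\alpha^5\Big).$$
If $\Lambda\to\infty$ and $K\le T^{5/6}/\ln T$, a list of length $j$ can have accuracy $1-o(1)$ if and only if $j\le(1+o(1))\Lambda$.

**Remark 2.** Recovery here depends on the heavy tail of the degrees. Consider instead a block model with edge probability $bd/T$ between members and $d/T$ otherwise, with $d$ fixed. Given the graph and all other labels, the posterior odds that a vertex of degree $k$ is a member are at most $C\rho\max(1,b)^k$. The maximum degree is whp $o(\ln T)$. So in that model no member can be named whenever $K\le T^{1-c}$.

## VI. Conclusion

A small community that favors its own members becomes detectable when one of them has enough children to be identified individually. Until then, the graph is asymptotically indistinguishable from a Barabási–Albert graph. This gives a regime in which Algorithm C is optimal among all estimators.

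The results on detection and on naming one member cover every $K=o(T)$. The formula for longer lists is proved only for $K\le T^{5/6}/\ln T$, because the proof of Proposition 1 needs $T\rho^6$ to be small. The impossibility results remain valid when the arrival order is hidden, but we do not know whether they are then tight.

## Appendix A. Proof of Lemma 1 and a growth lemma

*Proof of Lemma 1.* By (2),
$$E_t[\eta_{t+1}-\eta_t]=\frac{\rho+\eta_t(1+O(\rho))-2\eta_t}{2(t+1)}\le\frac{\rho-\eta_t/2}{2(t+1)}.$$
Since $\eta_{t_o}=0$, induction gives $E\eta_t\le2\rho$. Also $E_t(\eta_{t+1}-\eta_t)^2\le C(\rho+\eta_t)/t^2$.

The function $\phi(x)=(x-2\rho)_+^2$ satisfies $\phi(x+d)\le\phi(x)+\phi'(x)d+d^2$, and the drift above is nonpositive wherever $\phi'>0$. Therefore $\phi(\eta_t)-\sum_{i<t}(\eta_{i+1}-\eta_i)^2$ is a supermartingale. Optional stopping yields $P(\sup_t\eta_t>2\rho+z)\le C\rho/z^2$, which gives (a).

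The parent distribution of a member is within $C\eta_t$ of $\mu_t$ in total variation. A step by step coupling of $P$ and $Q$ therefore first fails at vertex $t+1$ with probability at most $C\rho E\eta_t\le C\rho^2$. This gives (b). ∎

The next lemma is used for single degrees, sums of degrees, and correlations between labelings. Let $|\cdot|$ be the maximum norm, let $\Delta X_t=X_{t+1}-X_t$, and put
$$g_t=\prod_{i=n}^{t-1}\Big(1+\frac1{2i}\Big)=(1+O(1/n))\sqrt{t/n}.$$

**Lemma 4.** Assume (3). Let $(X_t)_{t\ge n}$ be an adapted process in a Euclidean space of fixed dimension. Let $\zeta$ be a stopping time with $n\le\zeta\le T'$, where $T'\le T$ is deterministic. Suppose that, for $n\le t<\zeta$,
$$|\Delta X_t|\le C,\qquad \Big|E_t\Delta X_t-\frac{X_t}{2t}\Big|\le\frac{C\rho|X_t|}{t}+e_t,\qquad E_t|\Delta X_t|^2\le C\Big(\frac{|X_t|}{t}+v\Big),$$
with $e_t,v\ge0$ deterministic. Let $V=\max_{n\le t\le\zeta}|X_t/g_t-X_n|$. Suppose $z>0$ is determined at time $n$ and satisfies $z\ge\sqrt\rho\,|X_n|+4\sum_{t=n}^{T'-1}e_t/g_t$. Then, given the past at time $n$, the event $V\ge z$ has probability at most
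$$C\exp\Big(-\frac{cz^2}{z+|X_n|+vn\ln T}\Big).$$

*Proof.* The increment of $X_t/g_t$ is $(\Delta X_t-X_t/(2t))/g_{t+1}$. Stop at $\zeta$, or earlier if the deviation from $X_n$ reaches $z$. Before stopping, $|X_t|\le g_t(|X_n|+z)$. So the conditional means of the increments have total size at most
$$C\rho(|X_n|+z)\ln T+\sum_te_t/g_t\le z/2.$$
In each coordinate, the martingale part has bounded increments and total conditional variance at most
$$\Sigma=C\sum_t\Big(\frac{|X_n|+z}{tg_t}+\frac v{g_t^2}\Big)\le C(|X_n|+z+vn\ln T).$$
By Freedman's inequality [19], such a martingale reaches $z/2$ in absolute value with probability at most $2\exp(-cz^2/(z+\Sigma))$. Sum over the coordinates. ∎

## Appendix B. Proof of Proposition 1

Let $P'$ follow $Q$ up to time $n$ and the transitions of $P$ afterwards. By Lemma 1(b) and (4), $P$ and $P'$ are within $o(1)$ as laws of $(\sigma,G_T)$. We may therefore work with $P'$.

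Write $s=\mathbf 1_S$, and let $f=\sigma-s$ be the indicator of the late members. For $n\le t\le T$, define
$$\delta_t=\rho\sqrt{n/t}+\rho^2.$$
Then $\rho^2\le\delta_t\le2\rho$. By (3) and (4),
$$\rho^2\sum_t\delta_t^2\le C(n\rho^4\ln T+T\rho^6)\to0,\qquad \sum_t\frac{\delta_t^2}{g_t}\le C\big(n\rho^2+\rho^4\sqrt{nT}\big)\le Cn\rho^2\to0. \tag{7}$$

### 1) A typical event

**Lemma 5.** For a large enough constant $C_0$, the following event $\mathcal E$ holds whp under $P'$: for all $n\le t\le T$,
$$\mu_t(s)\le C_0\delta_t\quad\text{and}\quad|\mu_t(f)-\rho|\le C_0\delta_t. \tag{8}$$

*Proof.* Under $Q$, a degree process satisfies $E_t[Y_{t+1}(Y_{t+1}+1)]\le Y_t(Y_t+1)(1+\frac1{2t})^2$. Hence $E(Y_n^\tau)^2\le Cn/\tau$. Given $G_n$, the variable $\mu_n(s)$ has mean at most $\rho$ and variance at most $\rho\sum_{\tau>t_o}\mu_n(\tau)^2$. By Chebyshev's inequality,
$$P'(\mu_n(s)>2\rho)\le C\ln n/(n\rho)\to0.$$

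On the complementary event, apply Lemma 4 to $X_t=2mt\,\mu_t(s)$. By (2) we may take $e_t=v=0$. With $z=n\rho$, we find that whp $X_t\le Cn\rho g_t$ for all $t$. This is the first bound in (8).

Next take $X_t=2mt(\mu_t(f)-\rho)$, so that $X_n=-2mn\rho$. By (2),
$$E_t\Delta X_t=m\rho+m\mu_t(f)(1+O(\rho))-2m\rho.$$
Since $\mu_t(f)\le\rho+|X_t|/t$, Lemma 4 applies with $e_t=C\rho^2$ and $v=\rho$. For each $t$, use it with $T'=t$ and $z=n\rho+C\rho^2\sqrt{nt}$. It gives $|X_t|\le Ct\delta_t$, except with probability $C\exp(-cn\rho/\ln T)\le C\exp(-c\ln^2T)$. A union bound over $t$ finishes the proof. ∎

### 2) An intermediate law and the moments of the likelihood ratio

Fix $t\ge n$ and drop it from the notation. Let $p=(p_1,\dots,p_m)$ be the parents of vertex $t+1$. For a $\{0,1\}$-valued function $\phi$, put
$$W(\phi)=\prod_{l=1}^m\frac{1+a\phi(p_l)}{1+a\mu(\phi)}.$$

Define a law $R$ for $(S,G_T)$. It agrees with $Q$ up to time $n$. Afterwards it draws the parents with probability
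$$R(p)=r\,\mu^{\otimes m}(p),\qquad r=1-\rho+\rho W(s).$$
Set
$$q=\frac{\rho W(s)}r,\qquad U=\frac{W(s+f)}{W(s)}=\prod_{l=1}^m\frac{1+af(p_l)}{1+a\bar\mu},\qquad \bar\mu=\frac{\mu(f)}{1+a\mu(s)},\qquad \xi=q(U-1).$$
The product formula for $U$ holds because $sf=0$. Under $P'$, the new vertex has label $u$ and parents $p$ with probability $R(p)w(u)$, where
$$w(0)=1-q,\qquad w(1)=q+\xi.$$
In particular $\sum_pR(p)\xi=0$. At all times, $q$, $\xi$ and $r-1$ are $O(\rho)$.

Summing over all labelings $f$ of the late vertices, define
$$\Phi=\sum_f\mathbf 1_{\mathcal E}\prod_{t=n}^{T-1}w_t(f(t+1)),\qquad \Phi_\tau=\sum_ff(\tau)\mathbf 1_{\mathcal E}\prod_{t=n}^{T-1}w_t(f(t+1)).$$
These functions of $(S,G_T)$ are the densities, with respect to $R$, of $P'(\cdot\cap\mathcal E)$ and $P'(\cdot\cap\mathcal E\cap\{\sigma_\tau=1\})$.

Fix $k\ge2$. Introduce a law $\tilde P$ for a graph carrying $k$ late labelings $f^1,\dots,f^k$ and one common set $S$. It starts from $(S,G_n)$ distributed as under $Q$. At each step it draws the parents $p$ and the new labels $u_1,\dots,u_k$ with probability
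$$\frac1\Gamma R(p)\prod_{i=1}^kw^i(u_i),\qquad\text{where}\quad\Gamma=\sum_pR(p)\prod_{i=1}^k(1+\xi^i).$$
A superscript $i$ means that $f^i$ is used for $f$. Let $\zeta$ be the first time at which some $f^i$ violates (8), with $\zeta=\infty$ if there is none. Expanding the $k$th powers gives
$$E_R\Phi^k=\tilde E\,\Pi,\qquad E_R\Phi_\tau^k=\tilde E\Big[\Pi\prod_if^i(\tau)\Big],\qquad \Pi=\mathbf 1_{\{\zeta>T\}}\prod_{t=n}^{T-1}\Gamma_t. \tag{9}$$

For $J\subset\{1,\dots,k\}$ with $|J|\ge2$, put
$$h_J=\prod_{i\in J}(f^i-\rho),\qquad X_t^J=2mt\,\mu_t(h_J).$$
Let $X_t$ be the vector of all the $X_t^J$. It measures the correlations among the labelings.

**Lemma 6.** Under $\tilde P$, for $n\le t<\min(\zeta,T)$,
$$|\Gamma_t-1|\le C\rho^2\Big(\frac{|X_t|}t+\delta_t^2\Big), \tag{10}$$
$$\Big|\tilde E_t\Delta X_t-\frac{X_t}{2t}\Big|\le\frac{C\rho|X_t|}t+C\delta_t^2,\qquad \tilde E_t|\Delta X_t|^2\le C\Big(\frac{|X_t|}t+\rho^2\Big). \tag{11}$$

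*Proof.* Write $\delta=\delta_t$ and $D=|X_t|/t+\delta^2$. Note that $D=O(1)$. In this proof, $E$ denotes the average over $p$ with weights $R(p)$.

*Approximate independence.* Let $I=\{l:p_l\in S\}$. Both $r$ and $q$ depend on $p$ only through $I$. By (8), $I\ne\emptyset$ has probability $O(\delta)$. Given $I$, the vectors $(f^1(p_l),\dots,f^k(p_l))$ vanish for $l\in I$. For $l\notin I$ they are independent, with the common law $\pi$ induced by $\mu(\cdot\mid S^c)$. The $i$th marginal of $\pi$ has mean
$$\pi_i=\mu(f^i)/(1-\mu(s))=\rho+O(\delta).$$

Compare $\pi$ with the product of its marginals by integrating the monomials $\prod_{i\in J}(x_i-\rho)$. The two integrals agree when $|J|\le1$. When $|J|\ge2$, they are
$$\frac{X^J/(2mt)-\mu(s)(-\rho)^{|J|}}{1-\mu(s)}\qquad\text{and}\qquad\prod_{i\in J}(\pi_i-\rho).$$
Both are $O(D)$, since $\rho^2\le\delta$. The indicator of any point of $\{0,1\}^k$ is a combination of these monomials with coefficients in $[-1,1]$. So $\pi$ is within $CD$ of the product of its marginals in total variation.

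Suppose now that each $\phi_i$ is a bounded function of $I$ and $(f^i(p_l))_{l\le m}$. The comparison gives
$$\Big|E\prod_i\phi_i-E\prod_iE[\phi_i\mid I]\Big|\le CD\prod_i\|\phi_i\|_\infty.$$
Call $\phi_i$ *nearly centered* if $E[\phi_i\mid I]=O(\rho)$ for all $I$, and $E[\phi_i\mid I=\emptyset]=O(\delta)$. If all the factors are $O(1)$ and at least two are nearly centered, the second expectation above is $O(\delta^2+\rho^2\delta)=O(\delta^2)$. In that case
$$\Big|E\prod_i\phi_i\Big|\le C\delta^2+CD\prod_i\|\phi_i\|_\infty. \tag{12}$$

*Four nearly centered functions.* Since $\bar\mu^i=O(\rho)$, we have $|\xi^i|\le C\rho\big(\rho+\sum_lf^i(p_l)\big)$. Thus $E[|\xi^i|\mid I]=O(\rho^2)$. On $I=\emptyset$ we have $q=\rho+O(\rho\delta)$ and
$$E[U^i\mid I=\emptyset]=\Big(\frac{1+a\pi_i}{1+a\bar\mu^i}\Big)^m=1+O(\rho\delta).$$
Hence $E[\xi^i\mid I=\emptyset]=O(\rho^2\delta)$. It follows that each of
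$$\xi^i/\rho,\qquad f^i(p_1)-\rho,\qquad (f^i(p_1)-\rho)\xi^i,\qquad \psi^i:=\sum_u(u-\rho)w^i(u)=q-\rho+(1-\rho)\xi^i$$
is nearly centered. The first two have supremum norm $O(1)$, and the last two have supremum norm $O(\rho)$.

*Proof of (10).* Because $E\xi^i=0$,
$$\Gamma-1=\sum_{|J|\ge2}\rho^{|J|}\,E\prod_{i\in J}(\xi^i/\rho).$$
By (12), this is $O(\rho^2D)$.

*Proof of (11).* The increment is
$$\Delta X^J=m\prod_{i\in J}(u_i-\rho)+\sum_{l=1}^mh_J(p_l).$$
For the first term, (12) gives
$$\Gamma\,\tilde E_t\prod_{i\in J}(u_i-\rho)=E\prod_{i\in J}\psi^i\prod_{i\notin J}(1+\xi^i)=O(\delta^2+\rho^2D).$$
For the second term the parents are exchangeable, and
$$\Gamma\,\tilde E_th_J(p_1)=\sum_{J'\subset\{1,\dots,k\}}E\Big[h_J(p_1)\prod_{i\in J'}\xi^i\Big].$$
When $J'\ne\emptyset$, the factors indexed by $J$ are nearly centered, and at least one factor has norm $O(\rho)$. By (12), each such term is $O(\delta^2+\rho D)$.

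When $J'=\emptyset$, use that the law of $p_1$ under $R$ has density $1+O(\rho)$ with respect to $\mu$, and that this density is constant on $S$ and on $S^c$. Since $h_J=(-\rho)^{|J|}$ on $S$,
$$Eh_J(p_1)=(1+O(\rho))\frac{X^J}{2mt}+O(\rho^3\delta).$$
Dividing by $\Gamma=1+O(\rho^2)$ proves the first part of (11).

Finally, one step of $\tilde P$ has bounded density with respect to $\mu^{\otimes m}\otimes\mathsf{Ber}(\rho)^{\otimes k}$. So the first term of $\Delta X^J$ has second moment $O(\rho^2)$. For distinct $i,i'\in J$ we have $h_J^2\le f^if^{i'}+3\rho^2$, and (8) gives $\mu(f^if^{i'})\le|X|/t+C\rho^2$. This proves the second part. ∎

### 3) Completion of the proof

Apply Lemma 4 to $X$ under $\tilde P$, stopped at $\min(\zeta,T)$, with $e_t=C\delta_t^2$ and $v=\rho^2$. By (4) and (7), the quantities $|X_n|=2mn\rho^2$, $\sum_te_t/g_t$ and $vn\ln T$ all tend to zero. Hence
$$\tilde P(V\ge z)\le Ce^{-cz}\qquad\text{for all }z\ge1.$$
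On $\{\zeta>T\}$ we have $|X_t|\le g_t(V+1)$. By (10), (7) and (4),
$$\ln\Pi\le C\rho^2\sqrt{T/n}\,(V+1)+C\rho^2\sum_t\delta_t^2\le o(1)\,(V+1),$$
where the $o(1)$ is deterministic. Consequently $\tilde E\,\Pi^2\le1+o(1)$.

Take $k=2$ in (9). Then $E_R\Phi^2\le1+o(1)$, while $E_R\Phi=P'(\mathcal E)\to1$. So $E_R|\Phi-1|\to0$, and the laws of $(S,G_T)$ under $P'$ and $R$ merge in total variation.

Next take $k=12$. Under $\tilde P$, a given late vertex is a member in all the labelings with probability at most $C\rho^{12}$. By (9) and the Cauchy–Schwarz inequality, $E_R\Phi_\tau^{12}\le C\rho^6$. For any late vertex $\hat\tau$ chosen as a function of $(S,G_T)$,
$$P'(\sigma_{\hat\tau}=1)\le P'(\mathcal E^c)+E_R\max_{\tau>n}\Phi_\tau\le o(1)+(CT\rho^6)^{1/12}\to0.$$
Choosing $\hat\tau$ to maximize the posterior probability under $P$ proves part (b).

For part (a) it remains to compare $R$ with $F$. Put $x=\mu_t(s)$ and $z_l=s(p_l)-x$. The one-step densities of $R$ and $F$ with respect to $\mu^{\otimes m}$ are
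$$r=1-\rho+\rho\prod_l\Big(1+\frac{az_l}{1+ax}\Big),\qquad r_F=\prod_l\Big(1+\frac{\epsilon z_l}{1+\epsilon x}\Big).$$
Under $\mu^{\otimes m}$, the $z_l$ are independent and centered, with variance at most $x$. Expand $r-r_F$ in products of the $z_l$. The constant term is zero, the linear terms have coefficients $O(\rho x)$, and all other terms have coefficients $O(\rho)$. So $r-r_F$ has second moment at most $C\rho^2x^2$. Since $r_F\ge1/2$, the same bound holds for the one-step chi-square divergence, and hence for the relative entropy.

Stop both processes at the first $t$ with $\mu_t(s)>C_0\delta_t$. By the chain rule and (7), the relative entropy between the stopped laws is at most $C\rho^2\sum_t\delta_t^2\to0$. Under $R$ the stop occurs with probability $o(1)$, by Lemma 5 and the equivalence with $P'$. Pinsker's inequality proves (a). ∎

## Appendix C. Proofs of Proposition 2, Proposition 3(b) and Lemma 3

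The first step is to show that the score of a member is essentially determined by its number of children. Let $\mathcal H$ be the event in Lemma 1(a).

**Lemma 7.** Fix $\gamma\in(0,1)$. There is $c_\gamma>0$ such that, for all $\tau>t_o$ and $h>0$,
$$P\Big(\mathcal H\cap\Big\{\Big|\lambda_\tau-\frac{\epsilon^2N_\tau}2\Big|>\gamma\,\frac{\epsilon^2N_\tau}2+h\Big\}\ \Big|\ \sigma_\tau=1\Big)\le2e^{-c_\gamma h}.$$
Under $F$, given $\tau\in S$, the same bound holds for the event that $(\lambda'_\tau(x),N'_\tau(x))$ has such a deviation at some time $x$. In that case $\mathcal H$ is not needed.

*Proof.* Let $N$ and $A$ denote the running versions of $N_\tau$ and $A_\tau$, and let $B$ be the compensator of $N$. By (2), $B=(1+\epsilon+o(\epsilon))A$ on $\mathcal H$, uniformly in $\tau$. Substituting in (5) gives
$$\lambda=\frac{\epsilon^2N}2+(\epsilon-\epsilon^2)(N-B)+o(\epsilon^2)(N+B). \tag{13}$$

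The increments of $N$ lie in $[0,m]$, and $e^u\le1+u+u^2$ for $|u|\le1$. So $\exp(\theta(N-B)-m\theta^2B)$ is a supermartingale for $|\theta|\le1/m$. Take $\theta=\pm\alpha|\epsilon|/m$, with $\alpha=\gamma/14$. By the maximal inequality, except with probability $2e^{-z}$, at all times
$$|\epsilon|\,|N-B|\le\alpha\epsilon^2B+mz/\alpha.$$
This also implies $\epsilon^2B\le2\epsilon^2N+mz/\alpha$. Then (13) gives
$$|\lambda-\epsilon^2N/2|\le7\alpha\epsilon^2N+5mz/\alpha.$$
Take $z=\alpha h/(5m)$.

Under $F$, the counting process $N'_\tau$ has compensator exactly $(1+\epsilon)A'_\tau$. The same supermartingale and the same calculation apply. ∎

We use the following result of Deijfen, van den Esker, van der Hofstad and Hooghiemstra [20, Theorem 1.3]. Consider the Barabási–Albert graph at time $n$, with $m$ independently drawn edges per vertex. Let $p_k(n)$ be the fraction of its vertices with degree $k$. Then there is $\gamma_0>0$ such that whp
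$$\max_{k\ge m}\Big|p_k(n)-\frac{2m(m+1)}{k(k+1)(k+2)}\Big|\le n^{-\gamma_0}.$$

The theorem is stated for a particular initial graph. It applies under $Q$ because the joint law of the degrees of the vertices $\tau>t_o$ does not depend on the initial graph. Summing over degrees below $d$, we obtain, whp,
$$\#\{\text{early }\tau:Y_n^\tau\ge d\}=(1+o(1))\frac{m(m+1)n}{d^2} \tag{14}$$
whenever $d\to\infty$ and $d$ is bounded by a power of $\ln T$.

*Proof of Propositions 2 and 3(b).* Put $y=2L/\epsilon^2$ and $y_n=y/g_T$. By (1) and (4),
$$y_n\ge c\ln^{5/2}T,\qquad \frac{m(m+1)n\rho}{y_n^2}=(1+o(1))\Lambda.$$

Let $H^\circ(\kappa)$ count the $\tau\in S$ with $Y_n^\tau\ge\kappa y_n$. We first show that $H^\circ$ satisfies (6). Under $P'$ or $F$, given $G_n$, this count is binomial with success probability $\rho$.

If $\Lambda_0>0$, then $y_n^2\le C\ln^5T$ by (4). By (14), the conditional mean of $H^\circ(\kappa)$ is whp $(1+o(1))\Lambda/\kappa^2$, which gives (6). If $\Lambda_0=0$, apply (14) with $d=\min(\kappa y_n,\ln^3T)$. The conditional mean is then whp $O(\Lambda+1/\ln T)$, which tends to zero.

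Now fix $\gamma\in(0,1)$. For each $\tau\in S$, apply Lemma 4 to $X_t=Y_t^\tau$, with $e_t=v=0$ and $z=\gamma(Y_n^\tau+y_n)$. This is valid under both $P'$ and $F$. The failure probability is at most $C\exp(-c\gamma^2y_n)=o(1/T)$. Since $g_T\to\infty$, whp every $\tau\in S$ satisfies
$$\Big|\frac Ny-\frac{Y_n^\tau}{y_n}\Big|\le2\gamma\Big(\frac{Y_n^\tau}{y_n}+1\Big), \tag{15}$$
both for $N=Y_T^\tau-m$ and for $N=Y_T^\tau-Y_n^\tau$. These conclusions pass from $P'$ to $P$, because the two laws merge.

Next apply Lemma 7 with $h=\gamma L$, and note that $\epsilon^2N/2=LN/y$. Apart from $B^*$ exceptional vertices, every $\tau\in S$ satisfies
$$\Big|\frac{\lambda_\tau}L-\frac Ny\Big|\le\gamma\Big(\frac Ny+1\Big). \tag{16}$$
By (4),
$$E[B^*\mathbf 1_{\mathcal H}]\le2n\rho^{1+c_\gamma\gamma}=o(1+\Lambda).$$
Under $F$ the same holds with $\sup_x\lambda'_\tau(x)$ in place of $\lambda_\tau$, because $N'_\tau(x)$ is nondecreasing.

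Given $0<\kappa_1<\kappa<\kappa_2$, choose $\gamma$ small enough. Then (15) and (16) show that whp
$$H^\circ(\kappa_2)-B^*\le H(\kappa)\le H^\circ(\kappa_1)+B^*,$$
and likewise for $H'(\kappa)$. If $\Lambda_0<\infty$, then $B^*=0$ whp. Otherwise $B^*/\Lambda\to0$ in probability. Letting $\kappa_1,\kappa_2\to\kappa$ proves (6) for $H$ and $H'$. ∎

*Proof of Lemma 3.* Let $n_0=\lceil\rho^{-1}\ln T\rceil\le n$. Whp the number of members that arrive by time $n_0$ lies between $\frac12\ln T$ and $2\ln T$. Condition on a past at time $n_0$ for which this holds, and let $X_t$ be the total degree of those members.

We have $0\le\Delta X_t\le m$, and (2) gives $E_t\Delta X_t=(1+O(\rho))X_t/(2t)$. Since $X_t\ge\frac12\ln T$,
$$E_t\frac1{X_{t+1}}\le\frac1{X_t}-\frac{E_t\Delta X_t}{X_t(X_t+m)}\le\frac1{X_t}\Big(1-\frac{1/2-o(1)}t\Big).$$
Iterating and applying Markov's inequality shows that whp $X_T\ge(T/n_0)^{1/2-o(1)}\ge T^{5/12-o(1)}$. One of these members therefore has $N_\tau\ge T^{5/12-o(1)}$, and hence $\epsilon^2N_\tau\ge T^{1/12-o(1)}$.

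Apply Lemma 7 with $\gamma=1/2$ and $h=\ln^2T$, and take a union bound over $\tau$. Whp this member has score at least $2\ln T$. ∎
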